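# The Exact Learning Curve of Dictionary Learning below the Compressed Sensing Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of a random $M\times N$ dictionary from $P$ signals whose coefficients have density $\rho$. The replica analysis of Sakata and Kabashima predicts that $O(N)$ signals suffice when $M/N$ is large enough, and regards learning as impossible when $M/N<\rho$. We solve the problem of estimating the dictionary, rigorously, far inside the latter region. For fixed $\rho$ and $M\ll N\ll M^3$, a first-order transition occurs at
$$P_{\rm c}=5.269\ldots\times\Big(\frac{\rho}{1-\rho}\Big)^2\frac{N^4}{M^3}.$$
Below $P_{\rm c}$, no estimator has a non-vanishing overlap with the dictionary. Above it, we determine the limiting optimal error exactly. The result extends to noisy signals and to vanishing densities.

## Introduction

Images, sounds and many other kinds of data are well described as superpositions of a few elementary patterns. When the patterns are known, compressed sensing uses this structure to reconstruct a signal from few measurements. When they are unknown, they must be inferred from examples. This task is dictionary learning (DL): a training matrix $Y\in\mathbb R^{M\times P}$ is to be factorized into a dictionary $D\in\mathbb R^{M\times N}$, whose columns are called atoms, and a sparse matrix $X\in\mathbb R^{N\times P}$.

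How many examples are needed? Aharon, Elad and Bruckstein [1] proved uniqueness from a combinatorially large sample. Sakata and Kabashima [2] then argued by the replica method that $P=O(N)$ gives a negligible error per element, provided that $\alpha=M/N$ lies above a curve determined by the density. Their analysis of Bayes-optimal learning [3] enlarged this region to $\alpha>\rho$; see also [4]. Both [2] and [3] classify $\alpha<\rho$ as impossible, the reason given in [2] being that $X$ cannot be recovered there even when $D$ is known. These calculations are not rigorous, and the exactness of the Bayes-optimal formulas has been disputed [5].

Rigorous sufficient conditions are known for square dictionaries [6] and overcomplete ones [7]. Methods from independent component analysis (ICA) learn overcomplete dictionaries from polynomially many samples without recovering $X$ [8,9]. The closest statistical result that we know is due to Auddy and Yuan [10], who found the optimal sample size for square ICA up to constant factors. None of these works gives a critical constant or a limiting error.

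In this Letter we obtain both for highly overcomplete dictionaries. The answer is that of the rank-one spiked tensor model of order four, solved by Jagannath, Lopatto and Miolane [11]. We prove that each of the $N$ atoms can be learned as well as the single spike of that model, and that no joint treatment of the atoms does better. As a by-product, the restriction on $M/N$ in [2] can be dropped when the goal is to learn the dictionary to a prescribed accuracy.

## Problem setting

The training set is
$$Y=N^{-1/2}D^0X^0+\sigma\Xi .\tag{1}$$
Here $D^0$ is uniform on the sphere $\|D^0\|_F^2=MN$. Each entry of $X^0$ is a Bernoulli($\rho$) variable $s_{il}$ times a standard Gaussian, and $\Xi$ has standard Gaussian entries. All these variables are independent. The parameters $\rho\in(0,1)$ and $\sigma\ge0$ are known and may depend on $M$. The case $\sigma=0$ is the ensemble used in the calculation of [2].

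An estimator $\hat D(Y)$ is normalized by $\|\hat D\|_F^2=MN$. Its overlap and its error per element are
$$m_D=\max_\Pi\frac{{\rm Tr}\,\hat D^{\rm T}D^0\Pi}{MN},\qquad \epsilon_D=\min_\Pi\frac{\|\hat D-D^0\Pi\|_F^2}{MN}=2(1-m_D),$$
where $\Pi$ runs over signed permutation matrices. Let $\epsilon_D^{\rm opt}$ be the infimum of $\mathbb E\epsilon_D$ over all estimators. Put
$$\alpha=\frac MN,\quad \omega=\frac{\alpha}{\rho+\sigma^2},\quad \kappa=\sqrt{\tfrac38}\,\rho(1-\rho)\omega^2,\quad \delta=\alpha+\omega,\quad L=\frac{3N}{M^2}.$$
Note that $\kappa\le\alpha\omega$. We let $M\to\infty$ under the conditions
$$\sqrt\delta\,(1+L)\to0,\qquad \kappa\ge M^{-C_0}\ \text{ for some constant }C_0 .\tag{2}$$
These imply $M\ll N\ll M^3$, and for fixed $\rho$ and $\sigma$ they are equivalent to it. If $\sigma=0$, $\rho\le1/2$ and $N\le M^2$, they require only that $\rho N/M\to\infty$.

The letters $C,c$ denote positive constants, $\|\cdot\|$ is the operator norm of a matrix, and $u,u'$ are unit vectors of $\mathbb R^M$. We write w.o.p. (with overwhelming probability) for probability $1-O(M^{-j})$ for every $j$. The scaled atoms are $a_i=D^0_i/\sqrt M$.

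## Statistical mechanics approach

The answer is expressed through the potential
$$f_\lambda(x)=\lambda x^4+x+\ln(1-x),\qquad 0\le x<1 .$$
Apart from $x=0$, its only possible local maximum is the root $x>2/3$ of
$$4\lambda x^2(1-x)=1.\tag{3}$$
This root increases to $1$ with $\lambda$. The value of $f_\lambda$ there is
$$\frac{x^2}{4(1-x)}+x+\ln(1-x)=\sum_{n\ge2}\Big(\frac14-\frac1n\Big)x^n .$$
After division by $x^4$ this expression is increasing, and it is negative at $x=3/4$. It therefore has a unique zero $q_{\rm c}\in(3/4,1)$. Let $\lambda_{\rm c}$ be the corresponding value of $\lambda$ in (3). Numerically,
$$q_{\rm c}=0.8045\ldots,\qquad\lambda_{\rm c}=1.9759\ldots$$
The global maximizer $q(\lambda)$ of $f_\lambda$ is $0$ for $\lambda<\lambda_{\rm c}$, and is the largest root of (3) for $\lambda>\lambda_{\rm c}$.

**Theorem.** *Assume (2), and let $P\kappa^2/M\to\lambda\in(0,\infty)$ with $\lambda\ne\lambda_{\rm c}$. Then*
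$$\epsilon_D^{\rm opt}\to2\big(1-\sqrt{q(\lambda)}\big).\tag{4}$$
*For $\lambda>\lambda_{\rm c}$, this accuracy is attained for all atoms simultaneously. For every $\zeta>0$, the estimator constructed below returns w.o.p. exactly $N$ unit vectors which, after relabeling, satisfy $\max_i|(u_i\cdot a_i)^2-q(\lambda)|\le\zeta$.*

The optimal error thus jumps from $2$ to $0.206\ldots$ at
$$P_{\rm c}=\frac{8\lambda_{\rm c}}3\,\frac{(\rho+\sigma^2)^4}{\rho^2(1-\rho)^2}\,\frac{N^4}{M^3}.\tag{5}$$

We use one result from spin glass theory. Let $H$ be the spherical four-spin Hamiltonian, that is, the centered Gaussian field with $\mathbb EH(u)H(u')=(u\cdot u')^4/M$. By [11, Theorem 1.2], for a unit vector $a$ and a fixed $t>\sqrt{\lambda_{\rm c}}$,
$$\max_u\{H(u)+t(u\cdot a)^4\}\to e(t):=t\,q(t^2)^2+2\sqrt{1-q(t^2)}\tag{6}$$
in probability. The signal-to-noise ratio of [11] is our $t$, and we have simplified the limit using (3). Gaussian concentration gives convergence of the means as well. Equation (3) also gives $e'(t)=q(t^2)^2$.

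## Physical implications

Three statements explain why a single-spike model governs DL. They are proved in the Appendix.

The first concerns the function $S(u)=\sum_i(u\cdot a_i)^4$, which is proportional to the fourth cumulant of a signal in the direction $u$. It consists of a flat background $L$ and one peak for each atom. Let $S_k(u)$ be the sum of its $k$ largest terms. Write
$$D^0=\sqrt N\,\Sigma^{1/2}W,\qquad \Sigma=D^0(D^0)^{\rm T}/N .$$
By rotational invariance, $W$ is uniform among matrices with $WW^{\rm T}=I$, and it is independent of $\Sigma$. Put $b_i=W_i/\sqrt\alpha=\Sigma^{-1/2}a_i$. For independent Bernoulli($\rho$) variables $s_i$, define
$$\Gamma_t=I+t\sum_i(s_i-\rho)b_ib_i^{\rm T},\qquad 0\le t\le\alpha/\rho .$$
Since $\sum_ib_ib_i^{\rm T}=I/\alpha$, we always have $\Gamma_t\succeq(1-\rho t/\alpha)I$.

**Lemma 1.** *The following hold w.o.p.*

*(i) $\|\Sigma-I\|\le C\sqrt\alpha$, $\max_i\big||a_i|-1\big|=o(1)$ and $\max_{i\ne j}|a_i\cdot a_j|=o(1)$.*

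*(ii) For each fixed $k$, uniformly in $u$, $\ -o(1)\le S(u)-L-S_k(u)\le C/k+o(1)$.*

*(iii) $\Gamma_t\succeq(1-C\sqrt\omega)I$ for all $t\le\min(2\omega,\alpha/\rho)$.*

The second statement identifies an observable whose peaks behave as in (6). As is customary in ICA [12,10], we use a robust version of the kurtosis. Let $R=\ln(1/\delta)$. Fix a smooth even cutoff $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. With $g$ a standard Gaussian, set
$$\psi(x)=\chi(x/R)\,\frac{x^4-(6+c_R)x^2+3}{\sqrt{24}},\qquad \Phi(v)=\mathbb E\psi(\sqrt v\,g),$$
where $c_R=O(e^{-R^2/4})$ is chosen so that $\mathbb E\psi''(g)=0$. For the normalized signals $y_l=Y_l/\sqrt{\rho+\sigma^2}$, define
$$\hat v(u)=-2\ln\max\Big\{\frac14,\ \frac1P\sum_l\cos(u\cdot y_l)\Big\},$$
$$F(u)=\frac1{\sqrt{PM}}\sum_l\big[\psi(u\cdot y_l)-\Phi(\hat v(u))\big].$$
The quantity $\hat v(u)$ estimates the variance in the direction $u$. The noise field is
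$$G(u)=\frac1{\sqrt{PM}}\sum_l\big[\psi(u\cdot y_l)-\mathbb E(\psi(u\cdot y_l)\mid D^0)\big].$$

**Proposition 1.** *Let $P\kappa^2/M\to\lambda\in(0,\infty)$. There is a constant $c_M$ such that w.o.p., uniformly in $u$,*
$$F(u)=c_M+G(u)+\sqrt\lambda\,(S(u)-L)+o(1).\tag{7}$$
*For fixed $k$ and $t>\sqrt{\lambda_{\rm c}}$, w.o.p., uniformly over unit vectors $a$ in the span of any $k$ atoms,*
$$\max_u\{G(u)+t(u\cdot a)^4\}=e(t)+o(1).\tag{8}$$

The third statement bounds the information carried by one more sample. In the *whitened model of strength $t$*, one observes $z_1,z_2,\ldots$, each drawn from $\mathcal N(0,\Gamma_t)$ with the same $W$ and with fresh, hidden variables $s_i$. Let $m_p\in[0,1]$ be the best expected overlap with $\sqrt NW$ that can be obtained from $Z_p=(z_1,\ldots,z_p)$.

**Proposition 2.** *If $t=\omega(1+o(1))$ and $\rho t/\alpha\le1-M^{-C}$, then the conditional mutual information satisfies, uniformly in $p$,*
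$$I(W;z_{p+1}\mid Z_p)\le\frac{N\kappa^2}2\big(1-m_p^8+o(1)\big).\tag{9}$$

## Actual solutions

We now deduce the Theorem from these three statements.

***Success.*** Let $\lambda>\lambda_{\rm c}$, $\mu=\sqrt\lambda$ and $q=q(\lambda)>3/4$. For a small constant $\eta>0$, put
$$\mathcal U=\{u:F(u)>\max F-\eta\}.$$
The estimator scans a fixed countable dense subset of the sphere. It keeps a point $u\in\mathcal U$ whenever $|u\cdot u'|\le3/8$ for all points $u'$ kept earlier.

We work on the events of Lemma 1 and Proposition 1. Let $u^{(i)}$ maximize the left side of (8) for $t=\mu$ and $a=a_i/|a_i|$. By Lemma 1(ii) and (7),
$$F(u^{(i)})\ge c_M+e(\mu)-o(1)\quad\text{for every }i.\tag{10}$$

For an arbitrary $u$, let $x_1\ge\cdots\ge x_k$ be the $k\ge2$ largest values of $(u\cdot a_i)^2$, and let $r=\sum_jx_j$. Take $a$ along the projection of $u$ onto the span of these $k$ atoms. Lemma 1(i) gives $(u\cdot a)^2=r+o(1)$. For a small fixed $h>0$, (8) then yields
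$$G(u)\le e(t)-tr^2+o(1),\qquad t\in\{\mu-h,\mu,\mu+h\}.\tag{11}$$
Since $S_k(u)\le r^2$ and $k$ is arbitrary, (7), (10) and (11) show that $\max F=c_M+e(\mu)+o(1)$. In particular, every $u^{(i)}$ lies in $\mathcal U$.

Now let $u\in\mathcal U$, and put $\eta'=2\eta+C\mu/k$. For large $M$, (7) and (11) give $tr^2-\mu S_k(u)\le e(t)-e(\mu)+\eta'$ for the three values of $t$. Since $S_k(u)\le rx_1\le r^2$, it follows that
$$\mu r(r-x_1)\le\eta',\qquad \pm hr^2\le e(\mu\pm h)-e(\mu)+\eta'.$$
Recall that $e'(\mu)=q^2$. Given a small $\zeta$, choose first $h$ small, and then $k$ large and $\eta$ small. We obtain $|x_1-q|\le\zeta$ and $x_2\le\zeta$.

Thus every $u\in\mathcal U$ has a unique label $i$ with
$$|(u\cdot a_i)^2-q|\le\zeta,\qquad (u\cdot a_j)^2\le\zeta\quad(j\ne i).$$
Applying (8) with $a=a_i/|a_i|$ and $t=\mu\pm h$ shows in the same way that $u^{(i)}$ has label $i$. So every label occurs.

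Two points with the same label satisfy $|u\cdot u'|\ge2q-1-O(\zeta)-o(1)>3/8$. Two points with different labels satisfy $|u\cdot u'|\le1-q+O(\sqrt\zeta)+o(1)<3/8$. Since $\mathcal U$ is open, the scan keeps exactly one point of each label. This proves the last assertion of the Theorem. Taking $\hat D_i=\sqrt M u_i$, and any admissible $\hat D$ if the scan fails, proves the upper bound in (4). For $\lambda<\lambda_{\rm c}$ that bound is trivial, because $m_D\ge0$.

***Failure, and optimality of the success branch.*** We use an area argument of the kind developed for codes [13] and for compressed sensing [14]. If an estimator did better than $\sqrt{q(\lambda)}$, then by (9) the samples would carry too little total information to account for the accuracy just proved at large $\lambda$.

We first pass to the whitened model. Put
$$\tau=\frac{\rho}{\rho+\sigma^2},\qquad\tau_1=\min\{1,\tau(1+C\sqrt\alpha)\},\qquad\tau_2=\min\Big\{\tau_1,\,1-\frac{\rho\kappa^2}{M^2}\Big\},$$
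with $C$ as in Lemma 1(i). Draw $\Sigma$ independently of $W$. Given a whitened sample $z$ of strength $\alpha\tau_1/\rho$, form $\sqrt{\tau/\tau_1}\,\Sigma^{1/2}z$ and add independent Gaussian noise with covariance
$$(1-\tau)I-\tau(\tau_1^{-1}-1)\Sigma .$$
This matrix is positive semidefinite on the event of Lemma 1(i). Comparing covariances given the $s_i$ shows that the result has exactly the law of $y_l$ given $D^0$.

Replacing $\tau_1$ by $\tau_2$ changes $\Gamma_t$ by at most $\kappa^2M^{-3/2}$ in Frobenius norm. By Lemma 1(iii) and Pinsker's inequality, this changes the joint law of $W$ and $O(M/\kappa^2)$ samples by $o(1)$ in total variation. Also, $\|D^0-\sqrt NW\|_F=o(\sqrt{MN})$ w.o.p. Hence any overlap attainable in (1) is attainable, up to $o(1)$, in the whitened model of strength $t=\alpha\tau_2/\rho$. Proposition 2 applies to that model.

Write $m(x)=m_{\lfloor xM/\kappa^2\rfloor}$. By the success part,
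$$\liminf m(x)\ge\sqrt{q(x)}\qquad(x\ne\lambda_{\rm c}).\tag{12}$$
Fix $\Lambda>\lambda_{\rm c}$, and let $I_\Lambda=I(W;Z_{\lfloor\Lambda M/\kappa^2\rfloor})$. Summing (9) gives
$$\frac{2I_\Lambda}{MN}\le\int_0^\Lambda(1-m(x)^8)\,dx+o(1).\tag{13}$$

For a lower bound, fix $0<m<\sqrt{q(\Lambda)}$. Our estimator reaches overlap $m$ with probability $1-o(1)$. A spherical cap $\{x_1\ge m\}$ in dimension $n$ has measure at most $(1-m^2)^{(n-1)/2}$. Apply this to $D^0$, and use that $\Sigma$ is independent of $W$ and is $I+o(1)$ with probability at least $1/2$. An estimator independent of $W$ then reaches overlap $m$ with probability at most
$$\pi_0=2\cdot2^NN!\,\big(1-m^2+o(1)\big)^{(MN-1)/2}.$$
The data processing inequality gives $I_\Lambda\ge(1-o(1))\ln(1/\pi_0)-\ln2$. Since $\ln N=o(M)$,
$$\liminf\frac{2I_\Lambda}{MN}\ge-\ln(1-q(\Lambda)).\tag{14}$$

The convex function $x\mapsto\max f_x$ vanishes at $0$ and has derivative $q(x)^4$ for $x\ne\lambda_{\rm c}$. With $Q=q(\Lambda)$, equation (3) therefore gives
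$$\int_0^\Lambda(1-q(x)^4)\,dx+\ln(1-Q)=\frac{1+Q+Q^2+Q^3}{4Q^2}-Q.\tag{15}$$
The right side tends to $0$ as $\Lambda\to\infty$.

Suppose that $m_P^8\ge q(\lambda)^4+2c$ along a subsequence, for some $c>0$. The sequence $m_p$ is non-decreasing in $p$, and $q$ is continuous at $\lambda$. Along this subsequence, $\liminf m(x)^8\ge q(x)^4+c$ on some interval $(\lambda,\lambda+h)$. By (12)–(14) and Fatou's lemma, the left side of (15) is then at least $ch$ for all large $\Lambda$, which is a contradiction. Thus $\limsup m_P\le\sqrt{q(\lambda)}$, and the Theorem follows. ∎

***The phase diagram.*** We return to the limit of [2], in which $N\to\infty$ with $M/N\to\alpha$ and $P/N\to\gamma$.

**Corollary.** *Fix $\rho\in(0,1)$ and $\sigma\ge0$.*

*(a) If $\gamma=\dfrac{8\lambda(\rho+\sigma^2)^4}{3\rho^2(1-\rho)^2\alpha^3}$ with $0<\lambda\ne\lambda_{\rm c}$, then*
$$\lim_{\alpha\to0}\limsup_{N\to\infty}\big|\epsilon_D^{\rm opt}-2(1-\sqrt{q(\lambda)})\big|=0.$$

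*(b) For every $\alpha\in(0,1]$ and $\zeta>0$, there is a finite $\gamma$ with $\limsup_N\epsilon_D^{\rm opt}\le\zeta$.*

*Proof.* If (a) failed, we could choose $\alpha_j\to0$ and sizes $M_j\ge\alpha_j^{-2}$ that satisfy (2) but violate (4).

For (b), divide the rows into $n$ nearly equal blocks $B_1,\ldots,B_n$. Run the estimator on the rows $B_1\cup B_j$ for each $j\ge2$. The success proof uses only that the dictionary is w.o.p. a standard Gaussian matrix times a scalar $1+O(N^{-1/2})$, so it applies to these rows.

Fix a small $\zeta'$ and take $\lambda$ large. For a sufficiently large fixed $n$, each run recovers all normalized restricted atoms to within $\zeta'$, up to sign, with probability tending to one. Otherwise a diagonal sequence with $n\to\infty$ would contradict the w.o.p. conclusion of the Theorem. Each run uses $O(N)$ samples.

On $B_1$, these normalized atoms have squared norm $1/2+o(1)$ and pairwise inner products $o(1)$. Labels and signs can therefore be matched across the runs. Concatenating the blocks, each scaled by $\sqrt{2/n}$, estimates every $a_i$ with squared error at most $2\zeta'^2+o(1)$. Normalizing the result increases this by at most a factor of $4$, up to $o(1)$. ∎

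Part (b) covers the strip left open in [2], as well as the region $\alpha<\rho$. Part (a) may be compared with the replica equations of [3], derived for a prior with normalized columns, in which the uninformative solution becomes unstable at $\gamma=1/\alpha$. In our ensemble the overlap remains negligible, as $\alpha\to0$, until $\gamma$ is of order $\alpha^{-3}$.

## Summary and discussion

We have determined the optimal learning curve (4) and the critical sample size (5) of highly overcomplete DL. The transition is discontinuous, and all atoms become learnable at the same point. Density and noise enter the answer only through $\kappa$.

The result concerns the dictionary and makes no claim about $X^0$. Our estimator differs from the $\ell_0$-constrained least squares method of [2], and it requires a global search on the sphere, so we do not claim polynomial running time. The exact formula needs $\alpha\to0$. At fixed $\alpha$ we have shown only that any prescribed positive error is reached with $O(N)$ samples. The proof also stops at $N\asymp M^3$, where our bound on the fluctuations of the background in Lemma 1(ii) becomes comparable with the peaks.

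## Appendix: Derivation of eqs. (7)–(9)

We use the inequalities of Bernstein and McDiarmid, and the standard symmetrization and contraction bounds. We also use that the singular values of an $m\times n$ standard Gaussian matrix, $m\le n$, lie within $\sqrt m+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$.

### A chaining bound

Let $y_1,\ldots,y_n$ be i.i.d. with $\sup_u\mathbb Ee^{|u\cdot y|}\le C$. Let $h$ be Lipschitz with $|h'(x)|\le\min\{C(1+|x|^3),\ell\}$, and put
$$G_h(u)=(nM)^{-1/2}\sum_l[h(u\cdot y_l)-\mathbb Eh(u\cdot y)].$$
Then, for $0<r\le2$,
$$\mathbb E\sup_{|u-u'|\le r}|G_h(u)-G_h(u')|\le C\sqrt r\,\big(1+\ell\sqrt{M/n}\big).\tag{16}$$

To see this, let $d=|u-u'|$ and $U=h(u\cdot y)-h(u'\cdot y)$. We have $\|U\|_{L^4}\le Cd$ and $\|U\|_{L^k}\le Ck\ell d$. By Cauchy–Schwarz, $\mathbb E|U|^k\le Ck!\,d^2(C\ell d)^{k-2}$. Bernstein's inequality bounds the increment of $G_h$ by $Cd(\sqrt{x/M}+\ell x/\sqrt{nM})$, except with probability $2e^{-x}$.

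Chain over $2^{-j}$-nets of size at most $(3\cdot2^j)^M$. Level $j$ contributes at most $C2^{-j}(j+1)(1+\ell\sqrt{M/n})$ in expectation. Summing over $2^{-j}\le2r$ proves (16). The same argument gives the bound $C\sqrt r$ for $H$, whose increments are Gaussian with variance at most $4d^2/M$.

### Proof of Lemma 1

Write $D^0$ as a scalar times a standard Gaussian matrix with columns $g_i$. The scalar is $1+O(N^{-1/2})$ w.o.p. Part (i) follows from the singular value bound and Gaussian tail bounds.

For (ii), let $x_j$ be the $j$th largest value of $(u\cdot g_i)^2$. A union bound on the operator norms of all submatrices with $j$ columns gives, w.o.p.,
$$x_j\le C(M/j+\ln N)\quad\text{for all }j\text{ and }u.$$
Let $B=\ln M$ and $h(x)=\min(x^4,B^4)$. Then
$$\sum_i(u\cdot g_i)^4=\sum_ih(u\cdot g_i)+\sum_j(x_j^2-B^4)_+ .$$
We have $N\mathbb Eh(g)=3N+o(1)$. By (16) and McDiarmid's inequality, the first sum on the right differs from $3N$, w.o.p. and uniformly in $u$, by at most
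$$C\big(\sqrt{NM}+B^3M+B^5\sqrt N\big)=o(M^2).$$
If $x_j>B^2$, then $x_j\le2CM/j$, because $\ln N=o(B^2)$. The terms with $j>k$ in the second sum thus total at most $CM^2/k$. The remaining terms total $\sum_{j\le k}x_j^2-O(kB^4)$. Divide by $M^2$. The scalar factor changes the result by $O(N^{-1/2}(1+L))=o(1)$, which proves (ii).

For (iii), let $W_s$ consist of the columns of $W$ with $s_i=1$. We claim that w.o.p.
$$\rho^{-1}W_sW_s^{\rm T}\succeq\big(1-C\sqrt{\alpha/\rho}\big)I.$$
This is trivial unless $\alpha/\rho$ is small. In that case the number $n$ of these columns is w.o.p. at least $\rho N-\sqrt{\rho NM}$. The least singular value of $W_s$ is w.o.p. at least $(\sqrt n-2\sqrt M)/(\sqrt N+2\sqrt M)$, which proves the claim. Finally,
$$\Gamma_t-I=(\rho t/\alpha)(\rho^{-1}W_sW_s^{\rm T}-I),\qquad(\rho t/\alpha)\sqrt{\alpha/\rho}\le\sqrt t .\qquad∎$$

### Proof of Proposition 1

We have $\|\psi^{(j)}\|_\infty\le C_jR^{4-j}$ and $\Phi^{(j)}(v)=2^{-j}\mathbb E\psi^{(2j)}(\sqrt vg)$. So $\Phi''$, $\Phi'''$ and $\Phi''''$ are bounded on $[0,\infty)$. Gaussian tail bounds give
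$$\Phi'(1)=0,\qquad\Phi''(1)=\sqrt{24}/4+o(\delta),\qquad{\rm Var}\,\psi(g)=1+o(\delta).$$
Condition on a dictionary satisfying Lemma 1(i) and (ii).

*The mean.* Given the $s_i$, the variable $u\cdot y$ is a centered Gaussian with variance $v+\Delta$, where
$$v=\frac{\sigma^2+\rho\,u^{\rm T}\Sigma u}{\sigma^2+\rho}=1+O(\sqrt\alpha),\qquad\Delta=\omega\sum_i(s_i-\rho)(u\cdot a_i)^2 .$$
The summands of $\Delta$ are independent, centered and bounded by $2\omega$. Moreover,
$$\mathbb E\Delta^2=\sqrt{8/3}\,\kappa S(u)=O(\kappa(1+L)).$$
By (2),
$$|\mathbb E\Delta^3|\le2\omega\mathbb E\Delta^2=o(\kappa),\qquad \mathbb E\Delta^4\le4\omega^2\mathbb E\Delta^2+3(\mathbb E\Delta^2)^2=o(\kappa).$$
Expand $\mathbb E\Phi(v+\Delta)$ about $v$, with a fourth-order remainder. Since $\Phi''(v)=\sqrt{24}/4+O(\sqrt\delta)$ and $\sqrt\delta(1+L)\to0$, we get, uniformly in $u$,
$$\mathbb E\psi(u\cdot y)=\Phi(v)+\kappa S(u)+o(\kappa).\tag{17}$$

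We also have $1\le\mathbb Ee^{x\Delta}\le e^{\mathbb E\Delta^2}$ for $|x|\le1$. Hence $\mathbb Ee^{|u\cdot y|}\le C$ and $\mathbb E\cos(u\cdot y)=e^{-v/2}+O(\kappa(1+L))$. By symmetrization, contraction and McDiarmid's inequality, the empirical mean of the cosine is w.o.p. uniformly within $C\sqrt{M/P}=O(\kappa)$ of its expectation. Thus $\hat v-v=O(\kappa(1+L))$. Since $\Phi'(1)=0$,
$$|\Phi(\hat v)-\Phi(v)|\le C\big(\sqrt\alpha+\kappa(1+L)\big)\kappa(1+L)=o(\kappa).$$
Together with (17), this proves (7) with $c_M=\kappa L\sqrt{P/M}$.

*The covariance.* Given the $s_i$, the pair $(u\cdot y,u'\cdot y)$ is Gaussian. Its two variances and its covariance converge to $1$, $1$ and $u\cdot u'$, uniformly in $u,u'$. The convergence holds in every $L^k$, because these quantities have variances $O(\kappa(1+L))$ and bounded exponential moments.

Let ${\rm He}_n$ be the Hermite polynomials. The exponential tails give $\psi(u\cdot y)-{\rm He}_4(u\cdot y)/\sqrt{24}\to0$ in $L^2$, uniformly in $u$. Since Gaussian moments are polynomials in the covariances,
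$${\rm Cov}(\psi(u\cdot y),\psi(u'\cdot y))=(u\cdot u')^4+o(1)\tag{18}$$
uniformly.

*Comparison with $H$.* We apply Lindeberg's method to a smoothed maximum, as in [15]. Fix $\beta>0$ and an $r$-net $\mathcal A$ of size at most $(3/r)^M$. Put
$$\Psi(x)=\frac1{\beta M}\ln\sum_{u\in\mathcal A}e^{\beta M(x_u+t(u\cdot a)^4)}.$$
Use (16) with $\ell=CR^3$, noting that $R^j\sqrt{M/P}\to0$ for every $j$. It shows that $\mathbb E\Psi(G)$ and $\mathbb E\Psi(H)$ are within $C\sqrt r+\beta^{-1}\ln(3/r)$ of the corresponding expected maxima over the sphere.

Write $H$ as a sum of $P$ independent copies of $H/\sqrt P$. Replace the summands of $G$ by these, one at a time. In the Taylor expansions the first-order terms have mean zero. The absolute values of the second derivatives of $\Psi$ sum to at most $2\beta M$. By (18), the second-order terms contribute $o(1)$ in total.

Let $\xi$ be the summand being exchanged, of either type, and let $x$ be the sum of the others. Write $\langle\cdot\rangle_x$ for the Gibbs average on $\mathcal A$ associated with $\Psi(x)$. For $0\le\vartheta\le1$, the third derivative of $\Psi(x+\vartheta\xi)$ in $\vartheta$ is bounded in absolute value by $8(\beta M)^2\langle|\xi|^3\rangle_{x+\vartheta\xi}$. By Jensen's inequality,
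$$\langle|\xi|^3\rangle_{x+\vartheta\xi}\le\big\langle|\xi|^3e^{\beta M|\xi|}\big\rangle_x\big\langle e^{\beta M|\xi|}\big\rangle_x .$$
Here $\xi$ is independent of $x$. Each $\xi_u$ is either bounded by $CR^4/\sqrt{PM}$ or Gaussian with variance $1/(PM)$. The right side thus has expectation at most $CR^{12}(PM)^{-3/2}$. The remainders total $O(\beta^2R^{12}\sqrt{M/P})=o(1)$.

Let $M\to\infty$, then $\beta\to\infty$, then $r\to0$. By (6), the expected maximum in (8) is $e(t)+o(1)$, uniformly in $a$. By McDiarmid's inequality, a deviation of size $\zeta$ has probability at most $2e^{-c\zeta^2M/R^8}$, and $R=O(\ln M)$. The maximum is $4t$-Lipschitz in $a$, and the allowed vectors $a$ have a $\zeta$-net of size at most $(3N/\zeta)^k$. A union bound proves (8). ∎

### Proof of Proposition 2

Rename the given strength $\omega$, and redefine $\kappa$ accordingly. This changes $\kappa$ by a factor $1+o(1)$ and preserves both (2) and $\kappa\le\alpha\omega$.

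Apply Lemma 1 in the direction of $\Sigma^{-1/2}u$, and use $\sqrt\alpha L\to0$. We find that w.o.p., uniformly in $u$ and $j$,
$$|b_j|=1+o(1),\qquad L+(u\cdot b_j)^4-o(1)\le\sum_i(u\cdot b_i)^4\le L+1+o(1).\tag{19}$$
Call $W$ *good* if (19) holds. For good $W$ put
$$T=\sum_ib_i^{\otimes4},\qquad n(W)=\sum_i|b_i|^4,$$
and set both to zero otherwise. With $|T|$ the Euclidean norm, (19) gives
$$|T|^2\le L\,n(W)+N+o(N)\le CN(1+L).\tag{20}$$
A relative error $O(\sqrt\delta)$ in $|T|^2$ is therefore $o(N)$.

Let $\phi_\Gamma$ be the density of $\mathcal N(0,\Gamma)$, and $\phi=\phi_I$. Put $p_t=\mathbb E_s\phi_{\Gamma_t}$, which depends on $W$. Let $\bar p=\mathbb E[p_\omega\mid Z_p]$ and $\bar T=\mathbb E[T\mid Z_p]$. Then
$$I(W;z_{p+1}\mid Z_p)=\mathbb E\,{\rm KL}(p_\omega\|\phi)-\mathbb E\,{\rm KL}(\bar p\|\phi).\tag{21}$$

*Step 1: the first term.* We prove
$$\mathbb E\,{\rm KL}(p_\omega\|\phi)\le\tfrac12\kappa^2\big(\mathbb E|T|^2+o(N)\big).\tag{22}$$
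As in the entropic central limit theorem of [16], we go through the Fisher information, but here the exact leading constant is needed.

The densities $p_t$, with $t=\omega e^{-2x}$ and $x\ge0$, form the Ornstein–Uhlenbeck flow started at $p_\omega$. De Bruijn's identity reads
$${\rm KL}(p_\omega\|\phi)=\int_0^\omega\frac{J(t)}{2t}\,dt,\qquad J(t)=\int\frac{|\nabla p_t+zp_t|^2}{p_t}\,dz .$$
Write $\Gamma=\Gamma_t$ and $\partial_i=b_i\cdot\nabla$. Let $\Gamma(i,r)$ be $\Gamma$ with $s_i$ replaced by $r\in[0,1]$. We use the identities
$$\nabla\phi_\Gamma+z\phi_\Gamma=-t\sum_i(s_i-\rho)b_i\,\partial_i\phi_\Gamma,\qquad \frac{d}{dr}\phi_{\Gamma(i,r)}=\frac t2\,\partial_i^2\phi_{\Gamma(i,r)},$$
together with the zero-bias identity $\mathbb E(s_i-\rho)h(s_i)=\rho(1-\rho)\int_0^1h'(r)\,dr$ (see [17]). They give $\nabla p_t+zp_t=\mathbb E_s[V\phi_\Gamma]$, where
$$V=-\frac{\rho(1-\rho)t^2}2\sum_i\pi_ib_i\int_0^1\frac{\partial_i^3\phi_{\Gamma(i,r)}}{\phi_\Gamma}\,dr .$$
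Here each $\pi_i$ may be any weight whose average over $s_i$ is $1$. We take $\pi_i=1$ if $\Gamma(i,0)\succeq I/2$ and $|b_i|^2\le2$, and $\pi_i=s_i/\rho$ otherwise. The choice between the two cases does not involve $s_i$. By Cauchy–Schwarz, $J(t)\le\mathbb E_s\mathbb E_z|V|^2$, where $z\sim\mathcal N(0,\Gamma)$.

Put
$$\nu_i^2=b_i^{\rm T}\Gamma^{-1}b_i,\qquad \xi_i=b_i^{\rm T}\Gamma^{-1}z/\nu_i,\qquad d=t(r-s_i)\nu_i^2.$$
Each $\xi_i$ is a standard Gaussian. If $\varphi_v$ denotes the one-dimensional centered Gaussian density of variance $v$, then
$$-\frac{\partial_i^3\phi_{\Gamma(i,r)}}{\phi_\Gamma}=-\nu_i^3\frac{\varphi_{1+d}'''(\xi_i)}{\varphi_1(\xi_i)}=\nu_i^3\sum_{n\ge0}\frac{(d/2)^n}{n!}{\rm He}_{2n+3}(\xi_i).\tag{23}$$
The series converges in $L^2$ for $|d|<1$.

In the first case of the definition of $\pi_i$, we have $\nu_i^2\le4$ and $|d|\le4\omega$. In the second case only $s_i=1$ contributes, so $d\le0$. All the covariance matrices lie between $M^{-C}I$ and $M^CI$, so $1+d\ge M^{-C}$. The squared $L^2$ norm of (23) is then at most $6\nu_i^6(1+d)^{-7/2}$. Thus $\mathbb E_z|V|^2\le t^4M^C$ for all $W$ and $s$. Since $\kappa\ge M^{-C}$, we may restrict attention to the event that $W$ is good and Lemma 1(iii) holds.

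On this event every $\pi_i$ equals $1$. Hermite polynomials of different degrees are orthogonal, and $\mathbb E\,{\rm He}_n(\xi_i){\rm He}_n(\xi_j)=n!\,(\mathbb E\xi_i\xi_j)^n$. Hence (23) gives
$$\mathbb E_z|V|^2\le\frac{\rho^2(1-\rho)^2t^4}4\,\big(6+O(\omega^2)\big)\sum_{i,j}|b_i\cdot b_j|\,|b_i^{\rm T}\Gamma^{-1}b_j|^3 .$$
We have $\sum_{i,j}(b_i\cdot b_j)^4=|T|^2$ and
$$\sum_{i,j}(b_i^{\rm T}\Gamma^{-1}b_j)^4=|(\Gamma^{-1/2})^{\otimes4}T|^2\le\|\Gamma^{-1}\|^4|T|^2.$$
By Hölder's inequality and Lemma 1(iii),
$$\mathbb E_z|V|^2\le\tfrac32\rho^2(1-\rho)^2t^4\,\big(1+O(\sqrt\omega)\big)|T|^2 .$$
Integration against $dt/(2t)$ produces the coefficient $\frac3{16}\rho^2(1-\rho)^2\omega^4=\kappa^2/2$. With (20), this proves (22).

*Step 2: the second term.* We prove
$$\mathbb E\,{\rm KL}(\bar p\|\phi)\ge\tfrac12\kappa^2\big(\mathbb E|\bar T|^2-o(N)\big).\tag{24}$$

We need the following bound. If $f$ is smooth and bounded with bounded gradient, $\int f\phi=0$ and $\|\nabla^2f\|\le\eta<1/2$, then
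$$\ln\int e^f\phi\le\frac{{\rm Var}_\phi f}{2(1-2\eta)}.\tag{25}$$
Let $B$ be a standard Brownian motion in $\mathbb R^M$. The Boué–Dupuis formula [18] states that the left side equals
$$\sup_w\ \mathbb E\Big[f(X_1)-\frac12\int_0^1|w_r|^2dr\Big],\qquad X_r=B_r+\int_0^rw ,$$
where $w$ runs over progressively measurable square-integrable drifts. Put $f_r(z)=\mathbb Ef(z+B_{1-r})$ and $x^2=\mathbb E\int_0^1|w_r|^2dr$. The map $\nabla f_r$ is $\eta$-Lipschitz, and $\mathbb E\int_0^1|\nabla f_r(B_r)|^2dr={\rm Var}_\phi f$. By Itô's formula,
$$\mathbb Ef(X_1)=\mathbb E\int_0^1w_r\cdot\nabla f_r(X_r)\,dr\le x\sqrt{{\rm Var}_\phi f}+\eta x^2 .$$
Subtracting $x^2/2$ and maximizing over $x$ proves (25).

Let $\psi_0=\psi-\Phi(1)$, and take
$$f(z)=\kappa\,\mathbb E\Big[\mathbf 1_{\rm good}\sum_i|b_i|^4\,\psi_0\Big(\frac{b_i\cdot z}{|b_i|}\Big)\,\Big|\,Z_p\Big].$$
The Hermite expansion of $\psi_0$ contains only even degrees of at least four. Therefore
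$$\int\psi_0(u\cdot z)\psi_0(u'\cdot z)\phi\le(1+o(\delta))(u\cdot u')^4,$$
and so ${\rm Var}_\phi f\le(1+o(\delta))\kappa^2|\bar T|^2$. Since $\sum_ib_ib_i^{\rm T}=I/\alpha$, we also have
$$\|\nabla^2f\|\le C\kappa R^2/\alpha\le C\omega R^2=O(\sqrt\delta).$$
By (20) and (25), $\ln\int e^f\phi\le\frac12\kappa^2(|\bar T|^2+o(N))$.

For good $W$, the derivation of (17) applies with $v=1$ and with $b_i$ in place of $a_i$. It gives $\int fp_\omega=\kappa^2(\langle T,\bar T\rangle+o(N))$. Since $f$ is polynomially bounded, the other $W$ are negligible. Hence $\mathbb E\int f\bar p=\kappa^2(\mathbb E|\bar T|^2+o(N))$. The variational inequality ${\rm KL}(\bar p\|\phi)\ge\int f\bar p-\ln\int e^f\phi$ now gives (24).

*Step 3: relation to the overlap.* Fix an estimator with expected overlap $m$. Let $W$ and $W'$ be independent draws from the posterior given $Z_p$. Permute and change the signs of the columns of each so as to maximize its overlap with the estimator. This leaves $T$ and $T'$ unchanged and keeps the two copies conditionally i.i.d.

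When both are good, (19) gives
$$\langle T,T'\rangle\ge L\,n(W')+\sum_i(b_i\cdot b_i')^4-o(N).$$
We have $\mathbb E\langle T,T'\rangle=\mathbb E|\bar T|^2$ and $\mathbb En(W)=\mathbb En(W')$. All these quantities are polynomially bounded, so (20) yields
$$\mathbb E|T|^2-\mathbb E|\bar T|^2\le N-\mathbb E\sum_i(b_i\cdot b_i')^4+o(N).$$
By the inequalities of Jensen and Cauchy–Schwarz,
$$\frac1N\,\mathbb E\sum_i(b_i\cdot b_i')^4\ge\Big(\frac1N\,\mathbb E\sum_i\big|\mathbb E[b_i\mid Z_p]\big|^2\Big)^4\ge m^8 .$$
Let $m\uparrow m_p$, and combine this with (21), (22) and (24). None of the error bounds depends on $p$, so (9) follows. ∎
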